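\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}

\title[A short proof for nonlinear crack - defect interaction]{
The topological derivative for nonlinear crack - defect interaction:\\
a short proof for the anti-plane model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35B25, 49J40, 49Q10, 74G70.}

\keywords{Topological derivative, variational inequality, crack with non-penetration,
strain energy release rate, coincidence set, weight function, dipole matrix}

\begin{document}

\begin{abstract}
Kovtunenko and Leugering expanded the strain energy release rate of an anti-plane
crack with unilateral contact with respect to the size of a small defect.
We give a short, self-contained proof of their theorem and correct the sign of its
dipole term. The release rate is treated as a quadratic form of the displacement
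in an annulus around the tip, so that no crack-tip expansion of the perturbed
solution is needed. For a crack consisting of one segment, the formula for the
topological derivative holds without their assumption of continuity of the
coincidence sets.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper concerns the effect of a small inclusion on the strain energy release
rate (SERR) of a crack whose faces obey an inequality constraint.

In mechanical terms, the question is whether the inclusion shields the crack or
promotes its growth. For stress-free faces the answer is expressed by a dipole
matrix and a weight function of Bueckner's type, see \cite{Bue,PMMM}.
For the nonlinear anti-plane crack, the expansion of the SERR and its topological
derivative are the main result of Kovtunenko and Leugering \cite[Theorem~3]{KL}.
We refer throughout to the arXiv version of that work.

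In mathematical terms, the difficulty is that the contact zone moves with the
defect. The proof in \cite{KL} passes through the stress intensity factor (SIF) of
the perturbed solution. It requires a tip expansion for the nonlinear problem with a
Saint-Venant estimate, a singular Green formula for the SIF, the matching of two
expansions at the defect, and the limit of a contour integral. It also draws on
$H^2$-regularity at the crack and on the singularities of mixed boundary value
problems. A related approach \cite{SZ,LSZ} combines domain decomposition with the
Hadamard differentiability of metric projections; see also \cite{XNS} on the
control of cracks under contact.

None of these steps is used below. We expand the quadratic form that represents
the SERR around the unperturbed solution, whose tip is stress-free. One energy
identity bounds the errors. One holomorphic function, the square of the complex
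gradient of the odd part of the solution, gives all the information needed on the
contact zone. The tools are the Lax--Milgram theorem, Weyl's lemma, power series
and weak compactness.

These devices have earlier sources. The quadratic form is that of \cite{KS}, and it
serves as the objective in \cite{LSZ}. The corrector is classical \cite{FV}.
Our energy identity is the test function argument of \cite[Theorem~1]{KL}, except
that we keep two nonnegative terms; we use them in the manner of Mignot \cite{Mig}.
Complex methods for coincidence sets go back to Lewy \cite{Lew}, and the squared
gradient is used in \cite{Kin,AN}. Our contribution is to combine these devices
into a direct proof.

The result differs from the one printed in \cite{KL} in two respects. The dipole
term has the opposite sign, which corrects a slip in that paper. Also, the
assumption on the coincidence sets is weakened in general, and is removed for a
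connected crack.

Section~\ref{sec2} states the problem. Section~\ref{sec3} contains the proof and
ends with Theorem~\ref{main}. In Section~\ref{sec4} we check the sign on a circular
defect. Appendix~\ref{A} adds the two limit values of the stiffness.

\section{The anti-plane problem with a crack and a defect}\label{sec2}

\subsection{Geometry}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz domain containing $0$, with
boundary divided into $\Gamma_N$ and a part $\Gamma_D$ of positive length. Put
\[
\Gamma=\{x\in\Omega:\ x_1<0,\ x_2=0\},\qquad D=\Omega\setminus\overline\Gamma .
\]
The normal at $\Gamma$ is $n=(0,1)^\top$, and $\jump{v}$ is the upper trace of $v$
minus the lower one. We write $z=x_1+ix_2=\rho\exp(i\theta)$ with $|\theta|\le\pi$.
The cracked domain $D$ is understood to be connected. Since $\partial\Omega$ has
finitely many components, $\Gamma$ then consists of finitely many segments,
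and of just one if $\Omega$ is simply connected.

The defect is $\omega_\eps=x^0+\eps\omega$, with a fixed shape
$\omega\subset B_1(0)$, center $x^0=r(\cos\phi,\sin\phi)^\top\in D$, and relative
stiffness $\delta\in(0,\infty)$. We fix $d>0$ such that
$\overline{B_d(x^0)}\subset D$ and let $0\le\eps<d/2$. The value $\eps=0$ means that
there is no defect.

\subsection{Variational inequality}

Let
\[
H=\{v\in H^1(D):\ v=0\text{ on }\Gamma_D\},\qquad
K=\{v\in H:\ \jump{v}\ge0\text{ on }\Gamma\},
\]
and let $\|\cdot\|$ be the $H^1(D)$-norm. As in \cite{KL}, the geometry is such
that the Poincar\'e and trace inequalities hold in $H$. Set
\[
a(u,v)=\int_D\nabla u\cdot\nabla v,\qquad
a_\eps(u,v)=a(u,v)-(1-\delta)\int_{\omega_\eps}\nabla u\cdot\nabla v .
\]
Given $\mu>0$ and $g\in L^2(\Gamma_N)$, the displacement $u^\eps$ minimizes
$\Pi_\eps(v)=\frac\mu2a_\eps(v,v)-\int_{\Gamma_N}gv$ over $K$.
Dividing the load, the energy, the SERR and the SIF by $\mu$, we may take $\mu=1$.
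We restore $\mu$ in the statement of Theorem~\ref{main}.

The contact force is the functional
\[
\lambda^\eps(v):=a_\eps(u^\eps,v)-\int_{\Gamma_N}gv,\qquad v\in H,
\]
which is the weak form of $-\int_\Gamma\partial_nu^\eps\jump{v}$. Minimality means
that $\lambda^\eps\ge0$ on $K$ and $\lambda^\eps(u^\eps)=0$. Therefore
\begin{equation}\label{order}
|\lambda^\eps(v)|\le\lambda^\eps(v')\quad\text{whenever }|\jump{v}|\le\jump{v'}.
\end{equation}
In particular, $\lambda^\eps(v)$ depends only on $\jump{v}$.

\subsection{Strain energy release rate}

Move the tip to $(t,0)$. The SERR $J^\eps$ is minus the derivative of the minimal
energy at $t=0$. We recall why it is a quadratic form of $u^\eps$.

For $\varphi\in C_c^\infty(\Omega)$ let $\Phi_t(x)=(x_1+t\varphi(x),x_2)$.
A change of variables gives
\begin{equation}\label{inner}
\int_{\Phi_t(D)}|\nabla(v\circ\Phi_t^{-1})|^2
=a(v,v)-t\,b_\varphi(v,v)+{\rm O}(t^2)\|v\|^2,
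\end{equation}
where
\[
b_\varphi(u,v):=\int_D\partial_1\varphi\,(\partial_1u\,\partial_1v-\partial_2u\,\partial_2v)
+\partial_2\varphi\,(\partial_1u\,\partial_2v+\partial_2u\,\partial_1v).
\]
Take for $\varphi$ a radial cut-off $\eta\ge0$ that equals one near $0$ and is
supported in a small disk disjoint from $B_d(x^0)$. Then $\Phi_t$ carries $K$ onto
the cone of the moved crack, and it fixes the defect and $\partial\Omega$. On $K$ we have
$\Pi_\eps(v)\ge\Pi_\eps(u^\eps)+\frac12a_\eps(v-u^\eps,v-u^\eps)$.
By this quadratic growth, the perturbation \eqref{inner} changes the minimum by
$-\frac t2b_\eta(u^\eps,u^\eps)+{\rm O}(t^2)$. Hence
\begin{equation}\label{J}
J^\eps=\tfrac12\,b_\eta(u^\eps,u^\eps)\ge0,
\end{equation}
where the sign holds because a longer crack has a larger cone.

\section{Asymptotic analysis}\label{sec3}

\subsection{Energy identity for the solution}\label{sec3.1}

Let $\chi=\delta$ in $\omega$ and $\chi=1$ elsewhere. Apply the Lax--Milgram theorem
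in the space of $v\in H^1_{\rm loc}(\mathbb{R}^2)$ with $\nabla v\in L^2$, modulo
constants. It gives $w=(w_1,w_2)^\top$ such that, for all these $v$,
\begin{equation}\label{cell}
\int_{\mathbb{R}^2}\chi\nabla w_i\cdot\nabla v=(1-\delta)\int_\omega\partial_iv .
\end{equation}
Outside $B_1(0)$, $w$ is harmonic with finite energy, so its Fourier series has no
growing or logarithmic terms. Removing the constant term, we get
$w={\rm O}(|y|^{-1})$ and $\nabla w={\rm O}(|y|^{-2})$ as $|y|\to\infty$.
The \emph{dipole matrix} is
\[
A_{ij}=(1-\delta)\int_\omega(\delta_{ij}+\partial_jw_i).
\]
By the divergence theorem, this is the matrix $A_{(\omega,\delta)}$ of \cite{KL}.

\begin{lemma}\label{energy}
Let $e=u^\eps-u^0$ and $p=\nabla u^0(x^0)$. There is $Q\in H$, equal to $e$ outside
$B_d(x^0)$, such that
\begin{equation}\label{est}
\|Q\|+\|\lambda^\eps-\lambda^0\|_{H^\star}={\rm O}(\eps^2),\qquad
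\lambda^\eps(u^0)+\lambda^0(u^\eps)={\rm O}(\eps^4).
\end{equation}
For each fixed $v\in H$ that is harmonic near $x^0$,
\begin{equation}\label{dipole}
a(e,v)=(\lambda^\eps-\lambda^0)(v)+\eps^2p^\top A\nabla v(x^0)+{\rm O}(\eps^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa\in C_c^\infty(B_d(x^0))$ equal one on $B_{d/2}(x^0)$. Put
$W(x)=\eps\,p\cdot w(\frac{x-x^0}\eps)$ and $Q=e-\kappa W$.
Rescaling \eqref{cell} and testing it with $\kappa v$, we find for all $v\in H$
\begin{equation}\label{res}
\begin{split}
&(\lambda^\eps-\lambda^0)(v)=a_\eps(Q,v)+\ell(v),\\
&\ell(v):=(1-\delta)\int_{\omega_\eps}(p-\nabla u^0)\cdot\nabla v
+\int_D\nabla\kappa\cdot(W\nabla v-v\nabla W).
\end{split}
\end{equation}
Since $u^0$ is harmonic, $p-\nabla u^0$ is ${\rm O}(\eps^2)$ in $L^2(\omega_\eps)$.
Both $W$ and $\nabla W$ are ${\rm O}(\eps^2)$ where $\nabla\kappa\ne0$.
Thus $\|\ell\|_{H^\star}={\rm O}(\eps^2)$. Take $v=Q$. As $\jump{Q}=\jump{u^\eps-u^0}$,
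we obtain
\[
a_\eps(Q,Q)+\lambda^\eps(u^0)+\lambda^0(u^\eps)=-\ell(Q)\le C\eps^2\|Q\|.
\]
All three terms on the left are nonnegative. Together with \eqref{res}, this proves
\eqref{est}.

By definition,
$a(e,v)-(\lambda^\eps-\lambda^0)(v)=(1-\delta)\int_{\omega_\eps}\nabla u^\eps\cdot\nabla v$.
In $L^2(\omega_\eps)$ we have $\nabla u^\eps=p+\nabla W+{\rm O}(\eps^2)$ and
$\nabla v=\nabla v(x^0)+{\rm O}(\eps^2)$, with leading terms of norm ${\rm O}(\eps)$.
Rescaling the integral gives \eqref{dipole}.
\end{proof}

\subsection{Structure of the coincidence set}\label{sec3.2}

Let $N$ be the set of points that lie in $\Omega\setminus\overline{B_d(x^0)}$ together
with their mirror images in the $x_1$-axis. It is an open neighborhood of
$\Gamma\cup\{0\}$. In $N$ define
\[
f(x)=\tfrac12\bigl(u^\eps(x_1,x_2)-u^\eps(x_1,-x_2)\bigr),\qquad
F^\eps=(\partial_1f-i\partial_2f)^2\in L^1(N).
\]

\begin{lemma}\label{hopf}
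For $\eps\ge0$, the function $zF^\eps$ extends holomorphically to $N$.
On $\Gamma$, $F^\eps$ is real and $\jump{u^\eps}$ is continuous. Moreover:
\begin{itemize}
\item[(i)] at a point of $\Gamma$ where $F^\eps>0$, we have $\jump{u^\eps}>0$;
\item[(ii)] near a point of $\Gamma$ where $F^\eps<0$, we have $\jump{u^\eps}=0$, and
$\lambda^\eps(v)=\int_\Gamma|F^\eps|^{1/2}\jump{v}$ for $v$ supported near that point.
\end{itemize}
\end{lemma}

\begin{proof}
Off $\overline\Gamma$, $f$ is harmonic and $F^\eps$ is holomorphic. Write $F^\eps=X-iY$,
where $X$ is even and $Y$ is odd in $x_2$. In a small disk $B$ centered on $\Gamma$ we
check the Cauchy--Riemann equations
\begin{equation}\label{CR}
\int_B X\partial_1\varphi+Y\partial_2\varphi=0,\qquad
\int_B X\partial_2\varphi-Y\partial_1\varphi=0,\qquad\varphi\in C_c^\infty(B).
\end{equation}
By parity, it suffices to take $\varphi$ even in the first and odd in the second.

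For even $\varphi$, replace the odd part $f$ of $u^\eps$ in $B$ by
$f\circ\Phi_t^{-1}$, which is again odd. The result lies in $K$. Even and odd functions
are orthogonal in energy, so minimality and \eqref{inner} give $b_\varphi(f,f)=0$.
This is the first equation. An odd $\varphi$ is ${\rm O}(|x_2|)$. Cutting it off in a
shrinking strip around $\Gamma$ gives test functions in $B\setminus\Gamma$ whose
gradients stay bounded and tend to $\nabla\varphi$ a.e. The second equation follows by
dominated convergence.

By Weyl's lemma, $F^\eps$ is holomorphic in $N\setminus\{0\}$, and it is real on
$\Gamma$ because $Y$ is odd. Being integrable, it has at most a simple pole at $0$.
As $|\nabla f|^2=|F^\eps|$, the jump $\jump{u^\eps}=\jump{f}$ is locally Lipschitz on
$\Gamma$.

Near a point of $\Gamma$ where $F^\eps\ne0$, the function $\partial_1f-i\partial_2f$ is a
branch of $\sqrt{F^\eps}$ on each side, so $f$ is smooth up to the faces.
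If $F^\eps>0$, the nonnegative function $\jump{f}$ has nonzero derivative, which gives (i).
If $F^\eps<0$, replace $v$ by its odd part and integrate by parts to get
$\lambda^\eps(v)=-\int_\Gamma\partial_2f\,\jump{v}$. Here $-\partial_2f=|F^\eps|^{1/2}$,
since $\lambda^\eps\ge0$ on $K$. Finally, \eqref{order} gives
$\lambda^\eps(\varphi u^\eps)=0$ for every cut-off $\varphi$, so $\jump{u^\eps}=0$ near the
point.
\end{proof}

Define the coincidence sets and the associated closed subspaces by
\[
\Xi^\eps=\{x\in\Gamma:\ \jump{u^\eps}=0\},\quad \Xi=\Xi^0,\quad
H_{\Xi^\eps}=\{v\in H:\ \jump{v}=0\text{ a.e. on }\Xi^\eps\}.
\]
On each segment of $\Gamma$, either the zeros of $F^\eps$ are isolated, or $F^\eps$
vanishes identically and $\jump{u^\eps}$ is constant. By Lemma~\ref{hopf}, the relative
boundary of $\Xi^\eps$ in $\Gamma$ can thus accumulate only at the ends of the segments.

\begin{lemma}\label{dense}
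The functions $v\in H$ with $|\jump{v}|\le C\jump{u^\eps}$ for some $C=C(v)$ are dense in
$H_{\Xi^\eps}$. Consequently, $\lambda^\eps=0$ on $H_{\Xi^\eps}$.
\end{lemma}

\begin{proof}
By truncation it suffices to approximate a bounded $v\in H_{\Xi^\eps}$. The function
$\beta_m(x)=\min\{1,\max\{0,2+\frac1m\ln|x-y|\}\}$ vanishes near the point $y$ and has
Dirichlet integral $2\pi/m$. Hence $\beta_mv\to v$ in $H_{\Xi^\eps}$ as $m\to\infty$.
Cut $v$ off in this way at the ends of the segments, and then at the finitely many
boundary points of $\Xi^\eps$ left in its support. The resulting jump is bounded and is
supported in a compact subset of $\Gamma\setminus\Xi^\eps$, where $\jump{u^\eps}$ has a
positive minimum. The last assertion follows from \eqref{order}.
\end{proof}

\subsection{The unperturbed tip and the weight function}\label{sec3.3}

We need the following identity of Rellich type.

\begin{lemma}\label{rellich}
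Let $\varphi\in C_c^\infty(\Omega)$, and let $U$ be harmonic and of finite energy in the
part of $D$ near $\operatorname{supp}\varphi$. If $\varphi\partial_1U\in H$ and
$\varphi\partial_2U\in H^1_0(D)$, then
\[
b_\varphi(U,v)=a(\varphi\partial_1U,v)\quad\text{for all }v\in H^1(D).
\]
\end{lemma}

\begin{proof}
With $\psi=\varphi\partial_2U$, the two integrands differ by
$\partial_2\psi\,\partial_1v-\partial_1\psi\,\partial_2v$. This has integral zero for
$\psi\in C_c^\infty(D)$, and hence for $\psi\in H_0^1(D)$.
\end{proof}

From now on, assume $0\notin\overline\Xi$. Call an $H^1$-function $u$ \emph{stress-free
at the tip} if $a(u,v)=0$ for all $v\in H$ supported in some fixed disk around $0$.
The substitution $z\mapsto\sqrt z$ and even reflection turn such a $u$ into a harmonic
function in a disk. Therefore, near $0$,
\begin{equation}\label{series}
u=\operatorname{Re}h(z)+\operatorname{Im}\bigl(\sqrt z\,k(z)\bigr),
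\end{equation}
where $h$ and $k$ are convergent power series with real coefficients. An example is
\[
S=\sqrt{\tfrac{2\rho}\pi}\,\sin\tfrac\theta2,\qquad
\nabla S=\tfrac1{\sqrt{2\pi\rho}}\bigl(-\sin\tfrac\theta2,\cos\tfrac\theta2\bigr)^\top .
\]

By Lemma~\ref{dense}, $u^0$ is stress-free at the tip. Thus $u^0=c^0S+U$, where
$c^0=\sqrt{\pi/2}\,k(0)$ is its SIF. Near $0$, the remainder $U$ is of class $H^2$ and
$\partial_2U$ vanishes on both faces. So Lemma~\ref{rellich} applies to $U$ when
$\varphi=\eta$ has small support. The jump $\jump{u^0}=2\sqrt\rho\,k(-\rho)$ is positive
for small $\rho$, so its leading coefficient is positive and it increases with $\rho$.
Hence
\begin{equation}\label{sign}
c^0\ge0,\qquad \jump{\partial_1u^0}\le0\quad\text{on $\Gamma$ near }0.
\end{equation}
Direct calculation gives
$b_\eta(S,S)=-\int_D\frac{\eta'(\rho)}{2\pi\rho}=1$. Also
$b_\eta(U,u^0+c^0S)=a(\eta\partial_1U,u^0+c^0S)=0$, since $u^0$ and $S$ are stress-free at
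the tip. By \eqref{J},
\begin{equation}\label{irwin}
J^0=\tfrac12(c^0)^2 .
\end{equation}

The \emph{weight function} of \cite{KL} is $\zeta=\xi-\eta\partial_1S$, where $\xi\in H$
solves
\begin{equation}\label{xi}
\jump{\xi}=\jump{\eta\partial_1S}\ \text{on }\Xi,\qquad
\sigma(v):=b_\eta(S,v)-a(\xi,v)=0\ \text{ for all }v\in H_\Xi .
\end{equation}
We regard $\sigma$ as a bounded functional on all of $H$. If $\operatorname{supp}\eta$
misses $\Xi$, the Lax--Milgram theorem gives a unique solution $\xi\in H_\Xi$.
Replacing $\eta$ by $\eta+\varphi$ with $\varphi\in C_c^\infty(\Omega\setminus\{0\})$
replaces $\xi$ by $\xi+\varphi\partial_1S$, by Lemma~\ref{rellich}. So neither $\zeta$ nor
$\sigma$ depends on the cut-off, and we may shrink its support freely.

The form $b_\eta$ involves only the annulus where $\nabla\eta\ne0$. Hence $\xi=\zeta$ is
harmonic near $x^0$, and $\xi$ is stress-free at the tip. By \eqref{series},
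$\nabla\xi={\rm O}(\rho^{-1/2})$. Since $\zeta$ does not depend on $x^0$, differentiating
$-\partial_1S$ yields
\begin{equation}\label{grad}
\nabla\zeta(x^0)=\tfrac1{2\sqrt{2\pi}}\,r^{-3/2}
\bigl(-\sin\tfrac{3\phi}2,\cos\tfrac{3\phi}2\bigr)^\top+{\rm O}(r^{-1/2})
\quad\text{as }r\to0.
\end{equation}

\subsection{Topological derivative of the SERR}\label{sec3.4}

The expansion contains two contact terms,
\[
I_1^\eps=\int_{\Xi\setminus\Xi^\eps}\partial_n\zeta\,\jump{u^\eps-u^0},\qquad
I_2^\eps=\int_{\Xi^\eps\setminus\Xi}\partial_n(u^\eps-u^0)\,\jump{\zeta}.
\]
As in \cite{KL}, normal derivatives at $\Gamma$ are functionals defined by Green's
formula, so these integrals are dualities. Let us write them out.

If $v$ vanishes near the tip, shrinking the support of $\eta$ shows that
$\sigma(v)=-a(\zeta,v)$. Thus $\sigma(v)$ is the duality
$\int_\Gamma\partial_n\zeta\,\jump{v}$. By \eqref{xi} it depends only on $\jump{v}$ on
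$\Xi$, and $\jump{e}$ vanishes on $\Xi\cap\Xi^\eps$. Likewise,
$(\lambda^\eps-\lambda^0)(v)$ is the duality $-\int_\Gamma\partial_ne\,\jump{v}$.
By Lemma~\ref{dense} it depends only on $\jump{v}$ on $\Xi\cup\Xi^\eps$, and
$\jump{\zeta}$ vanishes on $\Xi$. So, if $\operatorname{supp}\eta$ misses
$\Xi\cup\Xi^\eps$,
\begin{equation}\label{I}
I_1^\eps=\sigma(e),\qquad I_2^\eps=-(\lambda^\eps-\lambda^0)(\xi).
\end{equation}

\begin{theorem}\label{main}
Let $0\notin\overline\Xi$. Then $J^0=\frac1{2\mu}(c^0)^2$, the gradient $\nabla\zeta(x^0)$
satisfies \eqref{grad}, and as $\eps\searrow0$
\begin{equation}\label{expansion}
J^\eps=J^0+\eps^2c^0\,\nabla u^0(x^0)^\top A\nabla\zeta(x^0)
+c^0I_1^\eps-c^0I_2^\eps+{\rm Res},\quad{\rm Res}={\rm O}(\eps^3).
\end{equation}
If $c^0=0$, the terms with the factor $c^0$ are absent and $0\le{\rm Res}={\rm O}(\eps^4)$.

If, in addition, ${\rm meas}_1(\Xi\setminus\Xi^\eps)\to0$, or if $\Gamma$ is a single
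segment, then
\begin{equation}\label{TD}
\lim_{\eps\searrow0}\frac{J^\eps-J^0}{\eps^2}
=c^0\,\nabla u^0(x^0)^\top A\nabla\zeta(x^0).
\end{equation}
\end{theorem}

\begin{proof}
Insert $u^\eps=u^0+e$ in \eqref{J}. By \eqref{est},
$b_\eta(e,e)=b_\eta(Q,Q)={\rm O}(\eps^4)$. By Lemma~\ref{rellich}, and since $u^0$ is
stress-free at the tip,
$b_\eta(U,e)=a(\eta\partial_1U,u^\eps)=\lambda^\eps(\eta\partial_1U)$. Hence, for any
fixed $\eta$ of small support,
\begin{equation}\label{key}
J^\eps=J^0+c^0\,b_\eta(S,e)+\lambda^\eps(\eta\partial_1U)+{\rm O}(\eps^4).
\end{equation}

\emph{The case $c^0=0$.} Here $U=u^0$, and \eqref{sign} gives $-\eta\partial_1U\in K$.
Thus $\lambda^\eps(\eta\partial_1U)\le0$. By \eqref{J}, \eqref{irwin} and \eqref{key},
$0\le J^\eps\le C\eps^4$, which proves all the assertions.

\emph{The expansion for $c^0>0$.} By \eqref{est}, the holomorphic functions $zF^\eps$
converge to $zF^0$ in $L^1(N)$, and so uniformly near $0$. By \eqref{series}, the value
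of $zF^0$ at $0$ is $-(c^0)^2/(2\pi)<0$. Therefore, for all small $\eps$, $F^\eps>0$ on the
part of $\Gamma$ in a fixed disk around $0$. By Lemma~\ref{hopf}(i), this disk misses
$\Xi\cup\Xi^\eps$. Choose $\eta$ supported in it. Then
$\lambda^\eps(\eta\partial_1U)=0$ by Lemma~\ref{dense}, while \eqref{dipole} and \eqref{I}
give
\[
b_\eta(S,e)=\sigma(e)+a(e,\xi)
=I_1^\eps-I_2^\eps+\eps^2p^\top A\nabla\zeta(x^0)+{\rm O}(\eps^3).
\]
Now \eqref{key} becomes \eqref{expansion}.

\emph{The limit for $c^0>0$.} We show that both contact terms are ${\rm o}(\eps^2)$.
The functionals $\eps^{-2}(\lambda^\eps-\lambda^0)$ are bounded by \eqref{est}. If
$|\jump{v}|\le C\jump{u^0}$, then $\lambda^0(v)=0$ and
$|\lambda^\eps(v)|\le C\lambda^\eps(u^0)={\rm O}(\eps^4)$. By Lemma~\ref{dense}, these
functionals tend to zero at every element of $H_\Xi$, in particular at $\xi$.
Thus $I_2^\eps={\rm o}(\eps^2)$.

Next, $\eps^{-2}I_1^\eps=\sigma(q^\eps)$, where $q^\eps=\eps^{-2}Q$ is bounded in $H$.
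As $\sigma=0$ on $H_\Xi$, it suffices to show that every weak limit $q$ of a sequence
$q^\eps$, $\eps\to0$, lies in $H_\Xi$. The jumps converge weakly in
$L^2_{\rm loc}(\Gamma)$. On $\Xi$ we have $\jump{q^\eps}=\eps^{-2}\jump{u^\eps}\ge0$, and so
$\jump{q}\ge0$ there.

If ${\rm meas}_1(\Xi\setminus\Xi^\eps)\to0$, then for every compact $E\subset\Xi$
\[
\int_E\jump{q^\eps}\le{\rm meas}_1(\Xi\setminus\Xi^\eps)^{1/2}\,
\bigl\|\jump{q^\eps}\bigr\|_{L^2(E)}\to0 .
\]
Suppose instead that $\Gamma$ is one segment and $\Xi\ne\emptyset$. Then $\jump{u^0}$ is not
constant, so $F^0<0$ at all but countably many points of $\Xi$. For a cut-off
$0\le\varphi\le1$ supported near such a point, Lemma~\ref{hopf}(ii) and \eqref{est} give
\[
\int_\Gamma\varphi\,|F^0|^{1/2}\jump{q^\eps}=\eps^{-2}\lambda^0(\varphi u^\eps)
\le\eps^{-2}\lambda^0(u^\eps)\to0 .
\]
In both cases $\jump{q}=0$ a.e. on $\Xi$, and \eqref{TD} follows.
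\end{proof}

\section{Discussion}\label{sec4}

In \cite[Theorem~3]{KL}, formulas \eqref{expansion} and \eqref{TD} are printed with
$-A$ in place of $A$. The discrepancy arises in the proof of Theorem~2 there, where the
integral $\int_{\partial\omega_\eps}\jump{\partial_nw^\eps}\,\zeta$ is evaluated as
$\eps A\nabla\zeta(x^0)+{\rm O}(\eps^2)$. Here $w^\eps=w(\frac{x-x^0}\eps)$, the normal
points out of the defect, and the jump is the outer trace minus the inner one.

The unit disk shows that this sign must be reversed. With
$\gamma=\frac{1-\delta}{1+\delta}$, we have $w=\gamma y$ inside, $w=\gamma y/|y|^2$
outside, and $A=2\pi\gamma\,{\rm Id}$. The divergence theorem and the mean value property
give
\[
\int_{\partial\omega_\eps}\jump{\partial_nw^\eps}\,\zeta
=-\frac{2\gamma}\eps\int_{\partial\omega_\eps}n\,\zeta=-\eps A\nabla\zeta(x^0).
\]
For this shape and $c^0>0$, the derivative \eqref{TD} equals
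\[
J^0\,\gamma\,r^{-2}\cos\phi+{\rm O}(r^{-3/2})\quad\text{as }r\to0 .
\]
So a soft inclusion just ahead of the tip raises the SERR and a stiff one lowers it, as
one expects. In general, a small defect shields the crack when
$c^0\,\nabla u^0(x^0)^\top A\nabla\zeta(x^0)$ is negative.

\appendix
\section{Holes and rigid inclusions}\label{A}

In \cite{KL} the values $\delta=0$ and $\delta=\infty$ are reached by passing to the limit
in the problem for $w$ and in the dipole matrix. Theorem~\ref{main} also holds for these
two state problems themselves. Only Lemma~\ref{energy} has to be checked, since the other
arguments take place away from the defect. Let $\omega$ be a Lipschitz domain with
connected exterior.

For a \emph{hole}, put $\delta=0$. Then $w$ and $u^\eps$ are determined only outside the
defect. Extend $w$ in $H^1$. By the extension theorem, the Poincar\'e inequality and
scaling, we can extend $u^\eps$ so that
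$\|\nabla Q\|_{L^2(\omega_\eps)}\le C\|\nabla Q\|_{L^2(B_{2\eps}(x^0)\setminus\omega_\eps)}$.
Then $\|Q\|^2\le Ca_\eps(Q,Q)$, and the proof of Lemma~\ref{energy} applies unchanged.

For a \emph{rigid inclusion}, let $H'$ consist of the functions in $H$ that are constant
on $\omega_\eps$, and minimize $\Pi_0$ over $K\cap H'$. Define
$\lambda^\eps(v)=a(u^\eps,v)-\int_{\Gamma_N}gv$ on $H'$. It depends only on $\jump{v}$, so
it extends to $H$ by $\lambda^\eps(v)=\lambda^\eps((1-\kappa)v)$. Let $w_i$ vanish at
infinity and minimize the Dirichlet integral over $\mathbb{R}^2$ subject to
$\nabla(w_i+y_i)=0$ in $\omega$. Put $A_{ij}=-\int_{\mathbb{R}^2}\nabla w_i\cdot\nabla w_j$.

For $v$ harmonic near $x^0$, let $T_v$ be $v$ minus its affine Taylor polynomial at $x^0$,
cut off between the radii $\eps$ and $2\eps$. Then $\|T_v\|={\rm O}(\eps^2)$. Set
\[
C_v=\eps\kappa\,\nabla v(x^0)\cdot w\bigl(\tfrac{x-x^0}\eps\bigr)-T_v ,
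\]
so that $v+C_v\in H'$ and $Q:=e-C_{u^0}\in H'$. On $H'$ we have
$\lambda^\eps-\lambda^0=a(Q,\cdot)+a(C_{u^0},\cdot)$. The last functional has norm
${\rm O}(\eps^2)$, because $\int\nabla W\cdot\nabla(\kappa v')=0$ for $v'\in H'$.
Testing with $Q$ gives \eqref{est} as before. Testing with $v+C_v$ gives
\[
a(e,v)-(\lambda^\eps-\lambda^0)(v)=-a(Q+C_{u^0},C_v)
=\eps^2p^\top A\nabla v(x^0)+{\rm O}(\eps^3),
\]
which is \eqref{dipole}.

\end{document}
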